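\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Convergence Proof for Iterative Hierarchical\\ Optimization for Misspecified Problems (IHOMP)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy representation that is too weak for a whole Markov Decision Process (MDP) may be adequate on each class of a partition of its states. The IHOMP algorithm of Mankowitz, Mann and Mannor exploits this by repeatedly relearning one option per class. Their main theorem bounds its loss by $m\eta/(1-\gamma)^2+\varepsilon$, where $m$ is the number of classes and $\eta$ is the error of the option learner. We give a short, self-contained proof. It rests on one estimate: the optimal value of each local problem lies between the global values before and after the update, up to $\eta/(1-\gamma)$. Writing these estimates end to end shows that IHOMP keeps up with value iteration. A small refinement improves the approximation term by a factor of $1+\gamma$ and covers inexact policy evaluation.
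\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) in a large state-space usually searches a restricted family of policies, and that family may contain no good policy. \citet{MMM16} call such a problem \emph{misspecified}. Their remedy, Iterative Hierarchical Optimization for Misspecified Problems (IHOMP), assigns an option \citep{SPS99} to each class of a partition and retrains the options in turn. They prove that accurate local solutions yield a near-optimal global policy. In this paper we give a simpler proof of that guarantee.

{\bf Why is the guarantee not immediate?} An option is trained against the current values of the states outside its class. Installing it changes those values, and may lower them because training is inexact. Progress in one class can therefore be partly undone by updates to the others.

{\bf How has it been proved?} The only earlier proof that we know of is the authors' own, outlined in \citet[Section 5]{MMM16} and given in \citet[Appendix A.2]{MMM15}. It models each option by its accumulated reward and the joint law of its termination time and state. A first lemma gives three estimates for an update: the drop in value, the distance to optimality inside the class, and that distance outside the class. A second lemma turns these into a contraction by induction over the classes.

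{\bf Proposed Proof:} We follow a different quantity, the optimal value of the local problem, viewed as a function on the whole state-space. It satisfies the optimal Bellman equation \emph{exactly} on its class, however poor the learner is. It therefore suffices to place this function between two consecutive global values, which takes one Bellman backup.

{\bf Contributions:} \textbf{(1)} A proof of the IHOMP guarantee (Theorem~\ref{thm:main}), with the original constants, from a single estimate. It needs no multi-step option models and no class-by-class tracking of the distance to optimality. \textbf{(2)} A refinement (Theorem~\ref{thm:sharp}) with a smaller constant and an explicit policy evaluation error.

\section{Background}

Fix an MDP $M=\langle S,A,P,R,\gamma\rangle$ with finitely many actions, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. The state-space $S$ may be continuous. All sets, kernels and policies are measurable, functions on $S$ are bounded and measurable, and inequalities between functions are pointwise. For a stationary policy $\pi$, the Bellman operators are
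\begin{align*}
(T^\pi f)(s)&=\sum_{a\in A}\pi(a|s)\Big[R(s,a)+\gamma\int_S f(y)\,P(dy|s,a)\Big],\\
(Tf)(s)&=\max_{a\in A}\Big[R(s,a)+\gamma\int_S f(y)\,P(dy|s,a)\Big].
\end{align*}
Both are monotone, and adding a constant $c$ to the argument adds $\gamma c$ to the result.

We use one textbook fact \citep{Blackwell65,Puterman94}. In a discounted MDP with bounded rewards and finitely many actions, the value $V^\pi$ and the optimal value $V^*=\sup_\pi V^\pi$ are the unique bounded fixed points of $T^\pi$ and $T$, respectively. In $M$ we have $0\le V^\pi\le V^*\le 1/(1-\gamma)$.

\section{Learning Options}
\label{sec:options}

Let $\cP=\{\cP_1,\dots,\cP_m\}$ be a partition of $S$. The $i^{\rm th}$ option follows its own policy until the state leaves $\cP_i$. The inter-option policy $\mu$ then starts the option of the class just entered. Given a set $\Sigma$ of $m$ such options, $\langle\mu,\Sigma\rangle$ thus acts as the stationary policy that agrees with the $i^{\rm th}$ option on $\cP_i$, and we identify the two.

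An option for a class $C$ is trained in a \textbf{Local-MDP}, built from $M$ and a function $V$ \citep[Definition 3]{MMM15}. Its states are $C$ and an absorbing state with zero reward, which receives all transitions of $M$ that leave $C$. The other transitions and the discount factor are unchanged. Exiting to $y$ earns an extra $\gamma V(y)$, so the expected reward at $s\in C$ is
\[
R(s,a)+\gamma\int_{S\setminus C}V(y)\,P(dy|s,a).
\]
\emph{We extend every value function of the Local-MDP to $S$ by setting it equal to $V$ outside $C$.} For a function $g$ extended in this way, the reward above plus the continuation term $\gamma\int_C g\,dP$ equals $R(s,a)+\gamma\int_S g\,dP$. Local and global Bellman backups therefore coincide on $C$. In particular, the local value of a policy $\psi$ is the unique bounded solution $g$ of
\begin{equation}\label{eq:local}
g=T^\psi g\ \text{ on } C,\qquad g=V\ \text{ outside } C,
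\end{equation}
and the optimal local value $U$ satisfies
\begin{equation}\label{eq:localopt}
U=TU\ \text{ on } C.
\end{equation}

\section{Iterative Hierarchical Optimization for Misspecified Problems (IHOMP)}

Algorithm~\ref{alg} restates IHOMP in this notation. The learner on line~\ref{line:solve} is a black box and may use any policy representation. The initial options have arbitrary policies and terminate as in Section~\ref{sec:options}. (Other initial termination rules cost one extra iteration, which cannot in general be avoided; see Appendix~\ref{app:init}.)

\begin{algorithm}[ht]
\caption{IHOMP \citep{MMM16}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE MDP $M$, partition $\cP$ with $m$ classes, number of iterations $K\ge1$
\STATE Choose initial options $\Sigma$, one for each class.
\FOR{$k=1,\dots,K$}
\FOR{$i=1,\dots,m$}
\STATE Compute the value $V$ of the current policy $\langle\mu,\Sigma\rangle$. \label{line:eval}
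\STATE Run the learner on the Local-MDP for $\cP_i$ built from $V$. \label{line:solve}
\STATE Make its output the policy of the $i^{\rm th}$ option, which terminates on leaving $\cP_i$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\varphi=\langle\mu,\Sigma\rangle$
\end{algorithmic}
\end{algorithm}

\section{Analysis of IHOMP}

The learner enters the analysis through a single number.

\begin{define}\label{def:eta}
For an update, let $U$ be the optimal value of its Local-MDP and let $W$ be the local value of the learned policy. The {\bf misspecification error} $\eta=\eta_{\cP}$ is the least nonnegative number such that $U\le W+\eta$ on the updated class, for every update.
\end{define}

\begin{theorem}[\citealp{MMM16}, Theorem 1]\label{thm:main}
Let $\varepsilon>0$ and $K\ge\log_\gamma(\varepsilon(1-\gamma))$, that is, $\gamma^K\le\varepsilon(1-\gamma)$. The policy $\varphi$ produced by $K$ iterations of IHOMP satisfies
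\[
\|V^*-V^\varphi\|_\infty\le\frac{m\eta}{(1-\gamma)^2}+\varepsilon .
\]
\end{theorem}

The proof has two parts. We first bound $U$ from both sides, and then join the bounds for consecutive updates. Put $\delta=\eta/(1-\gamma)$.

\begin{lemma}\label{lem}
If $V$ and $V'$ are the values in $M$ before and after an update, then
\[
V\le U\le V'+\delta\quad\text{on all of } S.
\]
\end{lemma}

\begin{proof}
Let the update change $\pi$ to $\pi'$ on the class $C$. Since $V$ solves \eqref{eq:local} with $\psi=\pi$, it is the local value of $\pi$. Hence $V\le U\le W+\eta$ on $C$, and also outside $C$, where $V=U=W$.

Let $d=\sup_S\,(W+\eta-V')$, so that $V$, $U$ and $W$ are all at most $V'+d$. On $C$ we have $W=T^{\pi'}W$. Outside $C$ the policy has not changed, so $W=V=T^{\pi'}V$. In both cases
\[
W\le T^{\pi'}(V'+d)=V'+\gamma d .
\]
Thus $d\le\gamma d+\eta$, which gives $d\le\delta$.
\end{proof}

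\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one iteration. Let $V_0$ be the value at its start, $V_i$ the value after update $i$, and $U_i$ the optimal local value in that update. By Lemma~\ref{lem},
\begin{equation}\label{eq:chain}
V_0\le U_1\le V_1+\delta\le U_2+\delta\le V_2+2\delta\le\dots\le V_m+m\delta .
\end{equation}
The term $F_i=U_i+(i-1)\delta$ of this chain satisfies $TF_i=U_i+\gamma(i-1)\delta\le F_i$ on $\cP_i$, by \eqref{eq:localopt}. Therefore
\[
TV_0\le TF_i\le F_i\le V_m+m\delta\quad\text{on }\cP_i .
\]
The classes cover $S$, so $TV_0\le V_m+m\delta$ everywhere. With $c=m\delta/(1-\gamma)$, this reads $V_m+c\ge T(V_0+c)$.

Apply this to each of the $K$ iterations. The initial value satisfies $V_{\rm init}+c\ge0\ge V^*-1/(1-\gamma)$, so
\[
V^\varphi+c\ \ge\ T^K(V_{\rm init}+c)\ \ge\ T^K\Big(V^*-\frac1{1-\gamma}\Big)\ =\ V^*-\frac{\gamma^K}{1-\gamma}\ \ge\ V^*-\varepsilon .
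\]
Since $V^\varphi\le V^*$ and $c=m\eta/(1-\gamma)^2$, the theorem follows.
\end{proof}

The proof explains both terms of the bound. The first is a constant $c$ by which the values of IHOMP can be raised so that they dominate value iteration. The second is the error of value iteration itself.

Like the original argument, ours passes from an update to an iteration and then to the whole run. The outer inequality $V\le V'+\delta$ of Lemma~\ref{lem} is inequality (5) of \citet{MMM15}. The saving comes from inserting $U$ into it, which costs no extra work. Equation~\eqref{eq:localopt} then supplies the progress on each class, so their two further estimates are not needed, and the chain \eqref{eq:chain} replaces their inductive contraction lemma. The function $V^*$ appears only in the last step.

Several ingredients are older. Local problems on a partition are used by \citet{DeanLin95} and by \citet{Hauskrecht98}, who note that iteratively refining their solutions is a form of asynchronous policy iteration. Bounding a loss $d$ through $d\le\gamma d+\eta$ is the standard device in the analysis of approximate policy iteration \citep[Section 6.2]{BT96}. That exact policy iteration dominates value iteration is classical \citep[Theorem 6.4.6]{Puterman94}. Closest to Lemma~\ref{lem} is the comparison of \citet[Appendix A.2]{Oren26} for an exactly solved local problem ($\eta=0$). They place its solution between one greedy step and the best improvement possible on the given set of states.

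\section{Sharpening the Bound under Approximate Evaluation}

So far, line~\ref{line:eval} of Algorithm~\ref{alg} has been exact. \citet{MMM16} remark that an evaluation error $\nu$ can be absorbed by using $\eta+\nu$ in place of $\eta$. We obtain slightly more. An agent needs at least two steps to leave a class and return to it, and this allows $1-\gamma^2$ to replace $1-\gamma$ in the definition of $\delta$. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Suppose that line~\ref{line:eval} always returns an estimate within $\nu\ge0$ of the true value in the supremum norm, and that $\eta$ is measured on the Local-MDPs built from these estimates. For $\varepsilon$ and $K$ as in Theorem~\ref{thm:main},
\[
\|V^*-V^\varphi\|_\infty\le\frac{m(\eta+2\gamma\nu)}{(1+\gamma)(1-\gamma)^2}+\varepsilon\le\frac{m(\eta+\nu)}{(1-\gamma)^2}+\varepsilon .
\]
\end{theorem}

\section{Discussion}

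We derived the IHOMP guarantee from one two-sided bound on the optimal local value. The argument uses only that each update changes a stationary policy on one set of states, and that the $m$ sets of an iteration cover $S$. It therefore applies unchanged if the sets overlap, are visited in any order, or vary between iterations. We have not treated the variant with option interruption \citep[Theorem 2]{MMM16}, and we do not claim that the dependence on $m$ is optimal.

\appendix
\section{Supplementary Material}

The proof of Theorem~\ref{thm:main} does not use this material.

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

For $a,b\ge0$,
\begin{equation}\label{eq:max}
a\le\gamma\max\{a,b\}\quad\text{implies}\quad a\le\gamma b,
\end{equation}
because $a>b$ would give $0<a\le\gamma a$.

{\bf Exact evaluation:} Let $\nu=0$, and keep the notation of Lemma~\ref{lem}. Let $p$ and $q$ be the least nonnegative numbers with $W\le V'+p$ on $C$ and $W\le V'+q$ outside $C$. On all of $S$,
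\[
W\le V'+\max\{p,q\},\qquad V\le U\le V'+\max\{p+\eta,q\}.
\]
Since $W=T^{\pi'}W$ on $C$, we get $p\le\gamma\max\{p,q\}$. Since $W=T^{\pi'}V$ outside $C$, we get $q\le\gamma\max\{p+\eta,q\}$. By \eqref{eq:max}, $p\le\gamma q$ and $q\le\gamma(p+\eta)$. Hence $\max\{p+\eta,q\}=p+\eta\le\eta/(1-\gamma^2)$, and Lemma~\ref{lem} holds with $\delta=\eta/(1-\gamma^2)$.

{\bf Approximate evaluation:} Let $\widehat V$ be the estimate of $V$. Let $g$ and $\widehat g$ be the values of a policy $\psi$ in the Local-MDPs built from $V$ and $\widehat V$, and put $z=\sup_C|g-\widehat g|$. Equation~\eqref{eq:local} gives $z\le\gamma\max\{z,\nu\}$, so $z\le\gamma\nu$. This holds for every $\psi$, so the two optimal local values also differ by at most $\gamma\nu$ on $C$. The learned policy is thus within $\eta+2\gamma\nu$ of optimal in the Local-MDP built from $V$. By the previous paragraph, Lemma~\ref{lem} holds for that Local-MDP with
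\[
\delta=\frac{\eta+2\gamma\nu}{1-\gamma^2}.
\]
With this $\delta$, the proof of Theorem~\ref{thm:main} gives the bound $m\delta/(1-\gamma)+\varepsilon$, which is the first inequality. The second follows from $2\gamma\le1+\gamma$. \qed

\subsection{Initial Termination Rules}
\label{app:init}

Suppose that the initial options may have any termination rules. The first iteration replaces all of them by options of the form in Section~\ref{sec:options}, so Theorem~\ref{thm:main} holds after $K+1$ iterations.

The extra iteration can be necessary. Take $\gamma=3/4$, three states with $\cP_i=\{i\}$, an exact learner, and the following rewards and deterministic transitions.
\begin{center}
\begin{tabular}{c|cc}
State & Action $a$ & Action $b$\\ \hline
$1$ & reward $1$, go to $3$ & reward $0$, go to $2$\\
$2$ & reward $0$, go to $3$ & reward $1/4$, stay\\
$3$ & reward $1$, stay & reward $0$, stay
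\end{tabular}
\end{center}
Initially, let option $2$ always play $a$ and never terminate, and let option $3$ always play $b$. States $2$ and $3$ then have values $3$ and $0$. The first update selects $b$ at state $1$, since $9/4>1$. The second selects $b$ at state $2$, since staying is worth $1$ and exiting is worth $0$. After one iteration, $V^*(1)-V^\varphi(1)=4-3/4>3$, although $\eta=0$ and $K=1$ meets the condition of Theorem~\ref{thm:main} for $\varepsilon=3$. Our convention on the initial options is therefore needed for the original statement to hold.

\end{document}
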